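\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\begin{document}

\title[Inversion of PRSA]{Inversion of phase-rectified signal averaging (PRSA) for harmonics in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase-rectified signal averaging (PRSA) reduces a time series to one curve by averaging the windows around its increases. It distorts harmonics nonlinearly and can turn noise into oscillations. We determine what the curve retains when the increments are a sum of harmonics and of stationary Gaussian noise with an unknown atomless spectrum.
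First, if the frequencies and $1$ are rationally independent, PRSA acts as a bijection on power spectra, so the limiting curve determines the stationary law of the increments. After a normalization, the inverse is $\pi$-Lipschitz in Hellinger distance, for any number of harmonics. Every frequency band keeps at least half of its share of the power, and this is sharp.
Second, if finitely many frequencies satisfy a rational relation and the noise is nonzero, uniqueness fails for almost all amplitudes and phases. The signals with these frequencies and the same curve then form a finite, even number of classes modulo time shifts and scalar multiples.
Third, consider at most $D$ rationally independent harmonics, separated by $12/L$, in noise with bounded normalized spectral density. A sufficiently accurate curve on $2L+1$ lags yields all amplitudes with relative squared error $O(D/L)$. Even the limiting curve on these lags allows no better order.
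\end{abstract}

\maketitle

\section{Introduction}

Physiological recordings usually contain several rhythms on a noisy background. Phase-rectified signal averaging (PRSA), introduced by Bauer et al.\ \cite{Bauer}, is meant to display these rhythms. It marks the times at which the series increases, called hinge points, and averages the windows centered at those times. A day of heartbeat intervals is thereby reduced to one short curve, and an index read from this curve predicts mortality after myocardial infarction \cite{Lancet}.

The hinge points depend on the data, so the curve is a nonlinear function of the input. It has been studied by simulation \cite{Sassi} and computed for Gaussian inputs \cite{Rivolta}. Akahori, Najnudel, Wu and Yen \cite{ANWY} analyzed two cases rigorously. For two noiseless harmonics, the output amplitudes are elliptic integrals of the input amplitudes. For pure Gaussian noise, the output obeys a central limit theorem and may look quasi-periodic. They conclude that the curve can mislead, and ask what information it really carries. They also ask how the output for signal plus noise compares with the output for the signal alone, and what happens when amplitudes and frequencies drift.

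In this paper, we answer these questions for harmonics in Gaussian noise with an unknown atomless spectrum. We use a single curve, obtained from the standard rule with a single threshold, as is done in practice.

First, suppose that the frequencies are incommensurate, meaning that together with $1$ they are linearly independent over $\mathbb Q$. There may be infinitely many of them. The differenced limiting curve is then the cosine transform of a positive measure, which we call the PRSA spectrum. Theorem \ref{thm:bij} shows that the map from the power spectrum to the PRSA spectrum is a bijection. Thus the distortion found in \cite{ANWY} can be undone exactly, and in this model PRSA carries neither more nor less information than spectral analysis. At threshold zero, Theorem \ref{thm:bounds} gives three estimates with absolute constants. No frequency band loses more than half of its share of the power. The inverse map is Lipschitz in Hellinger distance, after a normalization. Noise moves the differenced curve by at most twice the mean absolute increment of the noise. Proposition \ref{prop:ahm} treats slowly varying amplitudes and frequencies.

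Second, suppose that finitely many frequencies satisfy a rational relation, as for a non-sinusoidal wave or for phase-locked rhythms, and that the noise is nonzero. The power spectrum now leaves a whole torus of relative phases undetermined. Theorem \ref{thm:lock} shows that for almost every signal, PRSA at threshold zero leaves only finitely many candidates with these frequencies, modulo time shifts and scalar multiples. Their number is even, so it is never one. In this sense PRSA is invertible exactly when there is no phase locking.

Third, Theorem \ref{thm:rec} performs the inversion from a window of half-length $L$, with unknown frequencies. For at most $D$ separated incommensurate harmonics in noise with bounded normalized spectral density, the relative squared error is $O(D/L)$. No estimator based on the limiting curve on the window has a better order. For random frequencies and phases we also give a sufficient record length.

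The main observation behind the proofs is that PRSA is a gradient. At threshold zero, its Fourier coefficients are, up to a common factor, the derivatives of the mean absolute increment with respect to the log-amplitudes and the phases. Without phase locking this function does not depend on the phases, and convexity gives injectivity. The absolute constants come from rotation invariance in the plane. With phase locking the function lives on the product of a vector space and a torus, and a degree argument forces a second solution.

Section \ref{sec:model} describes the algorithm, related work and the model. Sections \ref{sec:inc} and \ref{sec:lock} treat incommensurate and phase-locked signals, and Section \ref{sec:fin} treats finite records.

\section{PRSA algorithm and mathematical model}\label{sec:model}

\subsection{PRSA algorithm}
Let $(x_m)$ be a real time series with increments $w_m=x_m-x_{m-1}$. Given a threshold $c$, the hinge set is $\mathcal H=\{1\le m\le n: w_m>c\}$, and the output is $z_n(\ell)=|\mathcal H|^{-1}\sum_{m\in\mathcal H}x_{m+\ell}$. The standard choice is $c=0$. We work with the differenced curve and the hinge fraction,
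\[
\gamma_n(\ell):=z_n(\ell)-z_n(\ell-1)=\frac1{|\mathcal H|}\sum_{m\in\mathcal H}w_{m+\ell},
\qquad p_n:=\frac{|\mathcal H|}{n}.
\]
Differencing discards only an additive constant. It also allows $x$ itself to be nonstationary, as for fractional Brownian noise. We write $\T=\R/\Z$, $e(t)=e^{2\pi it}$, and $|\mu|$ for the mass of a positive measure $\mu$.

\subsection{Relationship with other algorithms}
At threshold zero, PRSA is essentially the cross-correlation of $w$ with its sign, that is, with the output of a hard limiter. For Gaussian inputs this is proportional to the covariance, by Bussgang's theorem \cite{Bussgang}; see also \cite{Nuttall}. The forward problem for sinusoids in noise was studied through Bessel integrals by Jones \cite{Jones} and Shaft \cite{Shaft}. Cahn \cite{Cahn} and Blachman \cite{Blachman} found that a limiter suppresses an infinitesimally weak signal by at most $6$ dB. Theorem \ref{thm:bounds}(a) is a version of that bound for any number of components of any strength. We are not aware of earlier results on the inverse problem studied here.

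The convexity mechanism in Theorem \ref{thm:bij} is that of Lozanovskii's factorization theorem \cite{Loz}. Odell and Schlumprecht \cite{OS} used the factorization to construct uniform homeomorphisms between unit spheres. The same mechanism underlies risk budgeting in finance \cite{CFG}, where our function $h_p$ is the expected shortfall and its gradient is well known \cite{Tasche}. We include the short arguments that we need. The peak estimator of Section \ref{sec:fin} is that of Capon \cite{Capon}, with diagonal loading.

\subsection{Mathematical model}
We assume that
\begin{equation}\label{model}
w_m=\sqrt2\sum_{j\ge1}a_j\cos 2\pi(\xi_jm+\vartheta_j)+Y_m ,
\end{equation}
with distinct frequencies $\xi_j\in(0,\frac12)$, phases $\vartheta_j\in\T$, and amplitudes $a_j\ge0$ with $\sum a_j^2<\infty$. The noise $Y$ is a centered stationary Gaussian process with
\[
\E[Y_0Y_\ell]=\int_{[0,1/2]}\cos(2\pi\ell t)\,\mu_Y(dt)=:a_0^2\rho(\ell),\qquad \rho(0)=1,
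\]
where $\mu_Y$ has no atoms. Either part of \eqref{model} may be absent, but not both. A harmonic of amplitude $A_j$ in $x$ has $a_j=\sqrt2A_j\sin(\pi\xi_j)$. Both models of \cite{ANWY} are special cases.

Let $G$ be the closure of $\Z\xi$ in the product of the circles, where $\xi=(\xi_j)$. The \emph{stationary version} of \eqref{model} is obtained by adding to $\vartheta$ a Haar-distributed element of $G$, independent of $Y$. Probabilities involving $w_0$ refer to this version. Its power spectrum is
\[
\mu=\sum_{j\ge1}a_j^2\delta_{\xi_j}+\mu_Y .
\]
For incommensurate frequencies $G$ is the full product, so $\mu$ determines the law of the stationary version.

\begin{prop}\label{prop:lln}
Suppose that $\Pp(w_0=c)=0$ and $p:=\Pp(w_0>c)>0$. If $\sum a_j<\infty$, then for every $\vartheta$, almost surely,
\[
p_n\to p,\qquad \gamma_n(\ell)\to\gamma(\ell):=\E[w_\ell\mid w_0>c]\quad(\ell\in\Z).
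\]
For incommensurate frequencies this holds for almost every $\vartheta$ without the summability condition, and
\begin{equation}\label{nu}
\gamma(\ell)=\int\cos(2\pi\ell t)\,\nu(dt),\qquad
\nu:=\sum_{j\ge1}b_j\delta_{\xi_j}+b_0\frac{\mu_Y}{a_0^2}.
\end{equation}
Here $b_j$ is the conditional mean, given $w_0>c$, of the $j$th harmonic at time $0$, and $b_0=\E[Y_0\mid w_0>c]$. The last term is omitted if $a_0=0$.
\end{prop}

\begin{proof}
A stationary Gaussian process with atomless spectrum is weakly mixing \cite[Ch.~14]{CFS}. Hence, for bounded continuous $g$ and $t\in\R$, the average of $g(Y_m,Y_{m+\ell})e(mt)$ over $m\le n$ tends almost surely to $\E g(Y_0,Y_\ell)\one_{t\in\Z}$. Using countably many $g$ and $t$, we see that the empirical law of $(m\xi,Y_m,Y_{m+\ell})$ converges to the product of Haar measure on $G$ and the law of $(Y_0,Y_\ell)$. If $\sum a_j<\infty$, the sum of the harmonics is continuous on $G$. The hinge condition has a null boundary, and the averages of $Y_m^2$ stay bounded. This proves the first claim. The second follows from Birkhoff's theorem, since the product of an ergodic rotation and a weakly mixing system is ergodic.

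In the incommensurate case the harmonics at time $0$ are $\sqrt2a_j\cos U_j$, with independent uniform angles $U_j$. The symmetry $U_j\mapsto-U_j$ gives $\E[\sin U_j\mid w_0>c]=0$. Also $\E[Y_\ell\mid Y_0]=\rho(\ell)Y_0$. Expanding $\cos(U_j+2\pi\ell\xi_j)$ gives \eqref{nu}.
\end{proof}

We call $\gamma$ the \emph{limiting curve} and $\nu$ the \emph{PRSA spectrum}. Each determines the other.

\section{PRSA of incommensurate signals}\label{sec:inc}

Let $\mathcal S$ be the set of nonzero finite positive measures on $[0,\frac12]$ whose atoms are incommensurate. These are exactly the power spectra of the incommensurate signals \eqref{model}.

The weights $b_j$ do not depend on the frequencies. To study them, take independent variables $\eta_j$ in $\mathbb C=\R^2$, each of which is either $\sqrt2e^{iU_j}$ or a standard planar Gaussian. In \eqref{model} only $\eta_0$ is Gaussian, but we allow several Gaussian coordinates. For $a\in\ell^2$, put
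\[
\varepsilon_j=\operatorname{Re}\eta_j,\qquad Z=\sum_ja_j\eta_j,\qquad W=W(a)=\sum_ja_j\varepsilon_j .
\]
Then $W$ has the law of $w_0$, and it has a density if $a\ne0$. Since $Z$ is rotation invariant, the law of $W$ is a mixture of centered arcsine laws, so its support is an interval. H\"older's inequality and $\E W^4\le3\|a\|_2^4$ give
\begin{equation}\label{khin}
\|a\|_2/\sqrt3\le\E|W|\le\|a\|_2 .
\end{equation}
For $0<p<1$, define
\[
h_p(a):=\max\bigl\{p^{-1}\E[W(a)\chi]:\ 0\le\chi\le1,\ \E\chi=p\bigr\},
\]
where $\chi$ ranges over random variables. Let $\mathcal P_p(\mu)$ be the PRSA spectrum at a threshold with hinge fraction $p$. By symmetry, $c=0$ corresponds to $p=\frac12$, and $h_{1/2}(a)=\E|W(a)|$.

\begin{thm}\label{thm:bij}
Let $0<p<1$.
\begin{enumerate}
\item[(a)] The map $\mathcal P_p:\mathcal S\to\mathcal S$ is a bijection. Hence the limiting curve and the hinge fraction determine the frequencies, the amplitudes and the noise spectrum of an incommensurate signal.
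\item[(b)] We have $a_j>0$ if and only if $b_j>0$. If there are finitely many such $j$, these amplitudes form the unique minimizer of the strictly convex function
\begin{equation}\label{program}
a\longmapsto h_p(a)-\sum_{j:\,b_j>0}b_j\log a_j .
\end{equation}
\item[(c)] At a given threshold $c\le0$, the limiting curve alone determines $\mu$ among the incommensurate signals whose hinge fraction lies in $(0,1)$.
\end{enumerate}
\end{thm}

At $c=0$, the objective \eqref{program} is explicit, since the characteristic function of $W$ gives
\[
h_{1/2}(a)=\frac2\pi\int_0^\infty\Bigl(1-e^{-a_0^2t^2/2}\prod_{j\ge1}J_0(\sqrt2a_jt)\Bigr)\frac{dt}{t^2}.
\]

\begin{proof}
\textbf{PRSA as a gradient.} Let $\mathcal K$ be the set of vectors $(p^{-1}\E[\varepsilon_j\chi])_j$, with $\chi$ as in the definition of $h_p$. By Bessel's inequality, $\mathcal K$ is a bounded linear image of a weakly compact convex subset of $L^2$. It is therefore weakly compact and convex in $\ell^2$, and $h_p$ is its support function. For $a\ne0$, the only maximizing $\chi$ is $\one_{W>c}$, where $\Pp(W>c)=p$. Thus the only maximizer of $\langle a,\cdot\rangle$ on $\mathcal K$ is
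\[
g(a)=\bigl(\E[\varepsilon_j\mid W>c]\bigr)_j .
\]
It follows that $h_p$ is G\^ateaux differentiable at $a$ with gradient $g(a)$, and that
\[
b_j=a_jg_j(a),\qquad B:=\sum_jb_j=h_p(a).
\]

\textbf{Positivity.} If $a_j=0$, then $g_j=0$ by independence. Let $a_j>0$, and put $\varphi(s)=\Pp(W-a_j\varepsilon_j+s>c)$. Then $pg_j=\E[\varepsilon_j\varphi(a_j\varepsilon_j)]$. As $\varphi$ is nondecreasing, this is positive unless $\varphi(a_j\varepsilon_j)=p$ almost surely. In that case $W-a_j\varepsilon_j$ gives no mass to some open interval, and masses $p$ and $1-p$ to its two sides. This is impossible, because its support is an interval. Hence $b_j>0$.

\textbf{Injectivity.} Let $a,a'$ be nonzero and nonnegative, with weights $b,b'$ of sums $B,B'$. Let $J=\{j:a_ja_j'>0\}$ and $\kappa_j=a_j'/a_j$ for $j\in J$. Since $g(a)$ and $g(a')$ lie in $\mathcal K$,
\[
\sum_Jb_j\kappa_j\le B',\qquad \sum_Jb_j'/\kappa_j\le B .
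\]
Put $s_j=\sqrt{Bb_j}$ and $s_j'=\sqrt{B'b_j'}$. Then
\[
\sum_J\bigl(s_j^2\kappa_j+s_j'^2/\kappa_j\bigr)\le2BB'\le B^2+B'^2=\sum_j(s_j^2+s_j'^2).
\]
Subtracting $2\sum_js_js_j'$, we obtain
\begin{equation}\label{key}
\sum_{J}\delta_j^2\le\|s-s'\|_2^2,\qquad\text{where }\delta_j:=\bigl|s_j\sqrt{\kappa_j}-s_j'/\sqrt{\kappa_j}\bigr| .
\end{equation}
If $b=b'$, then $a$ and $a'$ both have support $J$, and \eqref{key} gives $\kappa_j=1$ on $J$. So $a=a'$.

\textbf{Surjectivity.} Let $b\in\ell^1$ be nonzero and nonnegative, with sum $B$. Taking $\chi=p+\min(p,1-p)\sgn W$ and using \eqref{khin} gives $h_p(a)\ge c_p\|a\|_2$ with $c_p>0$. If $b$ has finite support, the function \eqref{program} therefore attains its minimum in the open orthant. At that point $a_jg_j(a)=b_j$. This also proves (b).

In general, let $a^{(k)}$ solve the problem for the first $k$ coordinates of $b$. Then $h_p(a^{(k)})\le B$. Along a subsequence, $a^{(k)}\to a$ and $g(a^{(k)})\to g\in\mathcal K$ weakly. Coordinatewise convergence gives $a_jg_j=b_j$ for all $j$. By weak lower semicontinuity,
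\[
h_p(a)\le B=\langle a,g\rangle\le h_p(a).
\]
Hence $g=g(a)$, and $a$ has the weights $b$.

We have shown that $a\mapsto b$ is a support-preserving bijection from the nonzero nonnegative vectors of $\ell^2$ onto those of $\ell^1$. By \eqref{nu}, the measures $\mu$ and $\nu$ have the same atoms and proportional atomless parts. This proves (a).

\textbf{Nonpositive thresholds.} For $c=0$ the hinge fraction is $\frac12$. Let $c<0$, and suppose that $a$ and $a'$ have the same weights $b$, with hinge fractions $p$ and $p'=\tau p$. Then
\[
p'(B-c)=\E(W(a')-c)_+\ge\E\bigl[(W(a')-c)\one_{W(a)>c}\bigr]=p\Bigl(\sum_Jb_j\kappa_j-c\Bigr).
\]
The same holds with $a$ and $a'$ exchanged. By the Cauchy--Schwarz inequality,
\begin{align*}
B^2\le\sum_Jb_j\kappa_j\sum_J\frac{b_j}{\kappa_j}
&\le\bigl(c+\tau(B-c)\bigr)\bigl(c+\tau^{-1}(B-c)\bigr)\\
&=B^2+c(B-c)(\tau+\tau^{-1}-2).
\end{align*}
Since $c(B-c)<0$, we get $\tau=1$, and (a) applies.
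\end{proof}

An inverse is useful only if it is stable. Write $d_H(\mu,\mu')^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for the squared Hellinger distance. The PRSA spectrum scales like an amplitude, so the measure to compare with $\mu$ is $|\nu|\nu$.

\begin{thm}\label{thm:bounds}
Let $\mu,\mu'\in\mathcal S$ have PRSA spectra $\nu,\nu'$ at threshold $c=0$.
\begin{enumerate}
\item[(a)] As measures,
\[
\mu\le\frac{\pi^2}{4}\,|\nu|\,\nu\qquad\text{and}\qquad\frac{\nu}{|\nu|}\ge\frac12\,\frac{\mu}{|\mu|}.
\]
Both constants are best possible.
\item[(b)] We have $d_H(\mu,\mu')\le\pi\,d_H\bigl(|\nu|\nu,\,|\nu'|\nu'\bigr)$.
\item[(c)] Let $\nu^\circ$ and $\gamma^\circ$ correspond to the harmonics of $\mu$ alone, which are assumed not all zero. Then
\[
\sup_\ell|\gamma(\ell)-\gamma^\circ(\ell)|\le\|\nu-\nu^\circ\|_{\mathrm{TV}}\le2\,\E|Y_0| .
\]
As $a_0\to0$, the total variation distance can be of order $a_0$, even for two harmonics with amplitudes of order one.
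\end{enumerate}
\end{thm}

\begin{proof}
At $c=0$ we have $b_j=\E[a_j\varepsilon_j\sgn W]$. Rotating all the $\eta_j$ by a common uniform angle and averaging gives
\begin{equation}\label{plane}
b_j=\frac2\pi\,\E\Bigl\langle a_j\eta_j,\frac{Z}{|Z|}\Bigr\rangle,\qquad B=\frac2\pi\,\E|Z| .
\end{equation}

\textbf{Part (a).} In the plane, $z/|z|$ has divergence $1/|z|$. For a harmonic coordinate, let $Z^{(j)}$ be obtained from $Z$ by replacing $\eta_j$ with a uniform point of the disc of radius $\sqrt2$. For a Gaussian coordinate, let $Z^{(j)}=Z$. The divergence theorem in the first case, and Gaussian integration by parts in the second, turn \eqref{plane} into
\[
b_j=\frac2\pi\,a_j^2\;\E\frac1{|Z^{(j)}|}\qquad(a_j>0).
\]
The function $r\mapsto\E|z+re^{iU}|$ is even and convex, so $\E|Z^{(j)}|\le\E|Z|$. Jensen's inequality now yields
\begin{equation}\label{floor}
Bb_j\ge\frac4{\pi^2}a_j^2 .
\end{equation}
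This is the first inequality. The second follows from $B^2\le\frac4{\pi^2}\E|Z|^2=\frac8{\pi^2}|\mu|$. For two noiseless harmonics with $a_1=1$ and $a_2\to0$, both $|Z|$ and $|Z^{(2)}|$ tend uniformly to $\sqrt2$. Every step is then asymptotically an equality for $j=2$.

\textbf{Part (b).} We use the notation of \eqref{key}. By \eqref{floor}, $a_j\le\frac\pi2s_j$ and $a_j'\le\frac\pi2s_j'$. If $j\in J$ and $\kappa_j\ge1$, then
\[
\frac2\pi(a_j'-a_j)\le s_j'\Bigl(1-\frac1{\kappa_j}\Bigr)
=(s_j'-s_j)+\Bigl(s_j-\frac{s_j'}{\kappa_j}\Bigr)\le|s_j-s_j'|+\delta_j .
\]
The case $\kappa_j\le1$ is symmetric. If $j\notin J$, then $\frac2\pi|a_j-a_j'|\le|s_j-s_j'|$ directly. Together with \eqref{key}, this gives
\begin{equation}\label{lip}
\|a-a'\|_2\le\pi\,\bigl\|\sqrt{Bb}-\sqrt{B'b'}\bigr\|_2 .
\end{equation}

To pass to measures, use one harmonic coordinate for each atom of $\mu+\mu'$. Take a finite measurable partition of $[0,\frac12]$, and use one Gaussian coordinate for each cell $I$, with squared amplitude $\mu_Y(I)$ in $a$ and $\mu_Y'(I)$ in $a'$. By Gaussian regression, the weight of this coordinate is the mass that the atomless part of $\nu$, respectively $\nu'$, gives to $I$. The Hellinger distance is the supremum of its discretizations over finite partitions, so \eqref{lip} implies (b).

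\textbf{Part (c).} The first inequality is immediate, and $b_0\le\E|Y_0|$. It remains to prove
\begin{equation}\label{noise}
\sum_{j\ge1}|b_j^\circ-b_j|\le\E|Y_0| .
\end{equation}
Let $Z_1$ be the sum of $a_j\eta_j$ over the $j\ge1$ with $b_j^\circ\ge b_j$, and $Z_2$ the sum over the other $j\ge1$. Put $r_i=|Z_i|$ and $R=|Z_1+Z_2|$.

The function $\Psi(r)=\E|r+a_0\eta_0|$ is even, convex and $1$-Lipschitz, and $\Psi(r)-r\to0$ as $r\to\infty$. Hence $1-\Psi'$ is nonnegative and nonincreasing on $(0,\infty)$, with integral $\Psi(0)=\frac\pi2\E|Y_0|$. Averaging $Z/|Z|$ over $\eta_0$ gives $\Psi'(R)(Z_1+Z_2)/R$. Also $\langle Z_1-Z_2,Z_1+Z_2\rangle=r_1^2-r_2^2$ and $R\ge|r_1-r_2|$. Thus \eqref{plane} gives
\begin{equation}\label{two}
\sum_{j\ge1}|b_j^\circ-b_j|=\frac2\pi\,\E\Bigl[\frac{r_1^2-r_2^2}{R}\bigl(1-\Psi'(R)\bigr)\Bigr]
\le\frac2\pi\,\E\bigl[(r_1+r_2)(1-\Psi'(R))\bigr].
\end{equation}
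Given $r_1$ and $r_2$, the angle $2V$ between $Z_1$ and $Z_2$ is uniform, and
\[
R^2=(r_1+r_2)^2\cos^2V+(r_1-r_2)^2\sin^2V .
\]
The variable $|\cos V|$ stochastically dominates a uniform variable on $[0,1]$. So the conditional mean of $(r_1+r_2)(1-\Psi'(R))$ is at most $\int_0^\infty(1-\Psi')$, which proves \eqref{noise}.

For the last claim, take two harmonics with $r_1=1+a_0$ and $r_2=1$, where $a_0\le1$. The middle expression in \eqref{two} then equals $(b_1^\circ-b_1)-(b_2^\circ-b_2)$. With probability at least $2a_0/\pi$ we have $|\cos V|\le a_0$, and then $R\le4a_0$. By scaling, $1-\Psi'(4a_0)$ is a positive absolute constant. The expression is therefore at least a constant multiple of $a_0$.
\end{proof}

\begin{rem}
For $j\ge1$, the proofs of \eqref{floor} and \eqref{noise} only use that $Y_0$ is the real part of an integrable rotation invariant variable. Every integrable symmetric unimodal law has this form. Indeed, it is a mixture of centered uniform laws, and these are marginals of uniform laws on spheres in $\R^3$. For such noise with finite variance,
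\[
\frac{b_j}{B}\ge\frac{4\,\E w_0^2}{\pi^2(\E|w_0|)^2}\cdot\frac{a_j^2}{\E w_0^2}.
\]
The first factor is at least $\frac12$, and it can be arbitrarily large for impulsive noise. This gives a precise meaning to the view that PRSA displays rhythms more prominently than the power spectrum does in the presence of artifacts.
\end{rem}

\subsection{Parallel result in the nonstationary setting}
Consider the slowly modulated signal
\[
w_m=\sqrt2\sum_{j=1}^da_j(m/n)\cos\bigl(2\pi n\phi_j(m/n)\bigr)+a_0(m/n)\,Y_m .
\]
Here $Y$ is as in \eqref{model} with unit variance, the $a_j$ are continuous and nonnegative on $\R$, $a_0>0$, and the $\phi_j$ are $C^1$ with $0<\phi_j'<\frac12$. Let $\mu_t=\sum_{j\ge1} a_j(t)^2\delta_{\phi_j'(t)}+a_0(t)^2\mu_Y$ be the local power spectrum.

\begin{prop}\label{prop:ahm}
Let $c=0$, and suppose that $\phi_1'(t),\dots,\phi_d'(t)$ are incommensurate for almost every $t$. Then $\gamma_n(\ell)\to\int\cos(2\pi\ell\omega)\,\bar\nu(d\omega)$ in probability, where
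\[
\bar\nu=\int_0^1\mathcal P_{1/2}(\mu_t)\,dt\ \ge\ \frac{\sqrt2}{\pi}\int_0^1\frac{\mu_t}{|\mu_t|^{1/2}}\,dt .
\]
The limiting curves of the initial segments $1\le m\le sn$, for $0<s\le1$, determine $\mu_t$ for almost every $t\in[0,1]$.
\end{prop}

\begin{proof}
Put $T_m=w_{m+\ell}\one_{w_m>0}$ and fix $N$. Up to $O(N/n)$ in $L^1$, the average of $T_1,\dots,T_n$ equals $\int_0^1N^{-1}\sum_{k=1}^NT_{\lfloor nt\rfloor+k}\,dt$. As $n\to\infty$, the means and noise levels in the block at $t$ differ by $o(1)$ from those of a signal \eqref{model} with spectrum $\mu_t$ and some phase vector. Since $a_0$ is bounded below, $T_m$ depends on these quantities continuously in $L^1$, uniformly in $m$.

By Proposition \ref{prop:lln}, for almost every $t$ the block average of that frozen signal tends in $L^1$, as $N\to\infty$, to half of its limiting curve. The convergence is uniform in the phases, by the same continuity and the compactness of $\T^d$. Dominated convergence in $t$ gives the limit of $n^{-1}\sum T_m$, and likewise $p_n\to\frac12$.

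The inequality follows from \eqref{floor} and $B^2\le8|\mu|/\pi^2$. Finally, the initial segments give $\int_0^s\mathcal P_{1/2}(\mu_t)\,dt$ for every $s$. Differentiate its Fourier coefficients in $s$ and apply Theorem \ref{thm:bij}.
\end{proof}

\section{PRSA of phase-locked signals}\label{sec:lock}

Fix distinct frequencies $\xi_1,\dots,\xi_d\in(0,\frac12)$, and let $r$ be the rank of their group of relations
\[
\mathcal R=\{k\in\Z^d:k\cdot\xi\in\Z\}.
\]
For example, a wave with $d$ harmonics of an irrational fundamental has $r=d-1$. We call two signals \eqref{model} with these frequencies \emph{equivalent} if one is obtained from the other by translating $\vartheta$ by an element of $G$, which is a limit of time shifts, and multiplying the signal by a nonzero real number. If $r=0$, Theorem \ref{thm:bij} shows that a limiting curve at $c=0$ comes from a single class.

\begin{thm}\label{thm:lock}
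Let $c=0$ and $r\ge1$, and fix a noise spectrum with $a_0>0$.
\begin{enumerate}
\item[(a)] For Lebesgue almost every $(a_1,\dots,a_d,\vartheta)\in(0,\infty)^d\times\T^d$, the signals with frequencies $\xi_1,\dots,\xi_d$ and the same limiting curve belong to a finite, even number of equivalence classes. In particular, an inequivalent signal has the same curve.
\item[(b)] Every curve $\sum_{j=1}^d b_j\cos(2\pi\ell\xi_j)+b_0\rho(\ell)$ with $b_0,\dots,b_d>0$ is the limiting curve of at least $2^r$ inequivalent signals.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Reduction to a gradient map.} Let $\theta$ be Haar-distributed on $G$, and put
\[
u=\sqrt2\sum_{j=1}^da_j\cos2\pi(\theta_j+\vartheta_j),\qquad h(a,\vartheta)=\E|u+a_0\varepsilon_0| .
\]
Since $\E w_\ell=0$, we have $\gamma(\ell)/\gamma(0)=\E[w_\ell\sgn w_0]/h$. Expanding $w_\ell$ as in Proposition \ref{prop:lln}, and writing $\Phi=\log h$, we get
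\begin{equation}\label{lockcurve}
\frac{\gamma(\ell)}{\gamma(0)}=\sum_{j=1}^d\Bigl(a_j\partial_{a_j}\Phi\,\cos2\pi\ell\xi_j+\frac{\partial_{\vartheta_j}\Phi}{2\pi}\sin2\pi\ell\xi_j\Bigr)+a_0\partial_{a_0}\Phi\;\rho(\ell).
\end{equation}
As $\mu_Y$ has no atoms, the curve determines each term. The last coefficient is positive, so every signal with the same curve has nonzero noise with the same $\rho$. By homogeneity, $\sum_{j=0}^da_j\partial_{a_j}\Phi=1$.

Normalize $a_0=1$ and put $t_j=\log a_j$. Let $G'$ be generated by $G$ and $(\frac12,\dots,\frac12)$, the latter accounting for a change of sign. The equivalence classes with positive amplitudes are the points of
\[
\mathcal M=\R^d\times(\T^d/G').
\]
The second factor is a torus of dimension $r$, whose tangent space we identify with the real span of $\mathcal R$. The function $\Phi$ descends to $\mathcal M$. By \eqref{lockcurve}, two points have proportional curves if and only if they have the same image under $\nabla\Phi:\mathcal M\to\R^{d+r}$. Proportional curves become equal when one signal is rescaled. It therefore suffices to count the fibers of $\nabla\Phi$.

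\textbf{The Jacobian does not vanish identically.} The function $\psi(s)=\E|s+\varepsilon_0|$ satisfies $\psi''(s)=\sqrt{2/\pi}\,e^{-s^2/2}$. So $\psi(s)=\sum_{i\ge0}c_is^{2i}$ is entire, and every $c_i$ is nonzero. In particular $h=\sum_ic_i\E u^{2i}$ is real analytic. It is even in $\vartheta$. At $\vartheta=0$, the Hessian of $\Phi$ is thus block diagonal with respect to $(t,\vartheta)$. We evaluate it there with $a_1=\dots=a_d=\epsilon$.

Since $\E u^2=\sum_{j\ge1} a_j^2$, the $t$-block is $4(c_1/c_0)\epsilon^2I+O(\epsilon^4)$, which is invertible for small $\epsilon$. Let $n_i(k)\ge0$ be the Fourier coefficients of $(\sqrt2\sum_j\cos2\pi\theta_j)^{2i}$ on $\T^d$. Then
\[
\E u^{2i}=\epsilon^{2i}\sum_{k\in\mathcal R}n_i(k)\cos(2\pi k\cdot\vartheta).
\]
The $\vartheta$-block is therefore $-4\pi^2/h$ times the quadratic form
\[
\sum_{i\ge1}c_i\epsilon^{2i}Q_i,\qquad Q_i(v):=\sum_{k\in\mathcal R}n_i(k)(k\cdot v)^2 .
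\]
The forms $Q_i$ are positive semidefinite, with norms growing at most exponentially. Their common kernel in the span of $\mathcal R$ is trivial, because for each $k\in\mathcal R$ some $n_i(2k)$ is positive.

Let $V_0$ be this span and $V_i=V_{i-1}\cap\ker Q_i$. Decompose $V_0$ into the orthogonal summands $V_{i-1}\ominus V_i$, and rescale the $i$th summand by $\epsilon^{-i}$. Only the forms with index at least $\max(i,i')$ contribute to the block $(i,i')$. As $\epsilon\to0$, the rescaled form thus tends to a block diagonal form whose $i$th block is the definite form $c_iQ_i$. So the Hessian of $\Phi$ is invertible for small $\epsilon$.

By analyticity, $\nabla\Phi$ is a local diffeomorphism outside a closed null set. Preimages of null sets are therefore null. Write a value of $\nabla\Phi$ as $(\beta,\beta^*)\in\R^d\times\R^r$, and put $\beta_0=1-\sum_{j\ge1}\beta_j$. By Sard's theorem, almost every point of $\mathcal M$ is mapped to a regular value for which $\beta_0,\dots,\beta_d$ and $\beta^*$ are all nonzero. Fix such a value. By \eqref{lockcurve}, every signal with the corresponding curve has all its amplitudes positive.

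\textbf{Parity.} Let $\bar h(a)$ be the average of $h(a,\vartheta)$ over $\vartheta$, and put $\Phi_s=\log((1-s)h+s\bar h)$ for $0\le s\le1$. We have $|\partial_{a_j}h|\le1$. Testing $w_0$ against the $j$th cosine gives $a_j\le\sqrt2\,h$ for $j\ge1$, and Jensen's inequality gives the same bound for $j=0$. These bounds pass to $\bar h$. Hence any solution of $\nabla\Phi_s=(\beta,\beta^*)$ satisfies
\[
|\beta_j|=|a_j\partial_{a_j}\Phi_s|\le\frac{\sqrt2\,a_j}{\max_{0\le i\le d}a_i}\qquad(0\le j\le d).
\]
Since $a_0=1$, all the solutions lie in one compact subset of $\mathcal M$, for all $s$. For $s=1$ there is no solution, because $\Phi_1$ does not depend on $\vartheta$ and $\beta^*\ne0$. For $s=0$ the value is regular, so the solutions are finite in number. By homotopy invariance of the degree modulo $2$, this number is even. This proves (a).

\textbf{Part (b).} Let $\beta_j=b_j/\sum_{i=0}^db_i$. The torus $\T^d/G'$ has $2^r$ points with $2\vartheta=0$. At each of them $\partial_\vartheta\Phi=0$ for all $t$, by evenness. Since $\Phi\ge\max(0,t_1,\dots,t_d)-\log\sqrt2$, the function $t\mapsto\Phi(t,\vartheta)-\sum_{j\ge1}\beta_jt_j$ attains a minimum. At that point $\nabla\Phi=(\beta,0)$, and \eqref{lockcurve} gives the required curve after rescaling.
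\end{proof}

\begin{rem}
Phase locking can also hide a harmonic completely, so Theorem \ref{thm:bounds}(a) needs its hypothesis. Let $w_m=u(2\pi\xi m)$, with $\xi\in(0,\frac16)$ irrational and
\[
u(t)=\cos t+\tfrac2{\sqrt3}\cos\tfrac{7\pi}{18}\,\cos3t .
\]
On $(0,\frac\pi2)$, the function $u$ changes sign only at $\frac{7\pi}{18}$. Hence
\[
\int_0^{\pi/2}\cos3t\,\sgn u(t)\,dt=\tfrac13\bigl(2\sin\tfrac{7\pi}6+1\bigr)=0 .
\]
By the symmetries of $u$, the limiting curve at $c=0$ is a pure cosine of frequency $\xi$. This also shows that the uniqueness in Theorem \ref{thm:bij} holds only within the incommensurate class.
\end{rem}

\section{PRSA for finite records}\label{sec:fin}

In this section $c=0$. We say that the noise is \emph{$M$-bounded} if it is zero, or if $\rho(\ell)=\int_\T e(\ell t)\varrho(t)\,dt$ with $0\le\varrho\le M$. Constants $C_M$ depend only on $M\ge1$, and other constants are absolute.

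\subsection{Preliminaries}
We first bound the sampling error without reference to the number of harmonics. Let $N_\ell=n^{-1}\sum_{m=1}^nw_{m+\ell}\one_{w_m>0}$, so that $\gamma_n(\ell)=N_\ell/p_n$.

\begin{prop}\label{prop:var}
Fix finitely many amplitudes and an $M$-bounded noise. Let the frequencies and phases be independent of each other and of the noise. Suppose that each phase is uniform and each frequency has a density bounded by $K$. Then, for every $\ell$,
\[
\E\bigl|N_\ell-\tfrac12\gamma(\ell)\bigr|^2\le\frac{C_MK|\mu|}{n},\qquad
\E\bigl|p_n-\tfrac12\bigr|^2\le\frac{C_MK}{n},
\]
where $\gamma$ is the limiting curve for the realized frequencies.
\end{prop}

\begin{proof}
We prove the first bound. The second is the same argument with $w_{m+\ell}$ replaced by $1$. Note that $K\ge2$.

\textbf{The noise.} Suppose that $a_0>0$, and condition on $(\xi,\vartheta)$. In the Gaussian Hilbert space of $Y$, let $\Pi_m$ be the projection onto the span of $Y_m$ and $Y_{m+\ell}$. The bound on $\varrho$ gives $\sum_m\langle v,Y_m/a_0\rangle^2\le M\|v\|^2$. For $\ell\ne0$, it also gives
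\[
1-|\rho(\ell)|\ge\int_\T(1-|\cos2\pi\ell t|)\varrho(t)\,dt\ge1/C_M .
\]
Hence $\sum_m\Pi_m\le C_MI$ for every $\ell$. For $q\ge1$ we deduce
\[
\sum_m\Pi_m^{\otimes q}\le\sum_m\Pi_m\otimes I^{\otimes(q-1)}\le C_MI .
\]
The component of $w_{m+\ell}\one_{w_m>0}$ in the $q$th Wiener chaos lies in the range of $\Pi_m^{\otimes q}$. By the Cauchy--Schwarz inequality in each chaos, the conditional variance of $nN_\ell$ is at most $C_M$ times the sum of the conditional variances of its terms. The expected conditional variance of $N_\ell$ is thus at most $C_M|\mu|/n$.

\textbf{The harmonics.} Put $u(\theta)=\sqrt2\sum_{j\ge1} a_j\cos2\pi\theta_j$ and $\sigma(\theta)=\Pp(u(\theta)+Y_0>0)$. The conditional mean of $N_\ell$ is $n^{-1}\sum_mF_\xi(\vartheta+m\xi)$, where
\[
F_\xi(\theta)=u(\theta+\ell\xi)\,\sigma(\theta)+\E\bigl[Y_\ell\one_{u(\theta)+Y_0>0}\bigr].
\]
We have $\int F_\xi=\gamma(\ell)/2$ almost surely, and $\|F_\xi\|_2^2\le|\mu|$. Let $\Sigma_n(t)=\sum_{m=1}^ne(mt)$. By Parseval's identity in $\vartheta$, the mean square error of the conditional mean is
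\[
n^{-2}\sum_{k\ne0}\E\bigl[|\hat F_\xi(k)|^2|\Sigma_n(k\cdot\xi)|^2\bigr].
\]
For each $k$, choose $i$ with $k_i\ne0$, and let $\xi'$ be $\xi$ with its $i$th coordinate resampled. Writing $\mathbf e_i$ for the unit vector, we have
\[
|\hat F_\xi(k)-\hat F_{\xi'}(k)|\le\tau_k:=\sqrt2\,a_i\bigl(|\hat\sigma(k-\mathbf e_i)|+|\hat\sigma(k+\mathbf e_i)|\bigr),
\]
and $\E[|\Sigma_n(k\cdot\xi)|^2\mid\xi']\le Kn$. The $k$th expectation is therefore at most $2Kn(\E|\hat F_\xi(k)|^2+\tau_k^2)$. Since $\|\sigma\|_2\le1$, we have $\sum_k\tau_k^2\le8|\mu|$. The total is at most $18K|\mu|/n$.
\end{proof}

\subsection{Recovery from a finite window}
Let $L\ge8$ and $1\le D\le L$. Denote by $\mathcal C(L,D,M)$ the class of incommensurate signals with $M$-bounded noise and at most $D$ harmonics, such that the points $\pm\xi_j$ are at mutual distance at least $12/L$ in $\T$.

Given numbers $\hat\gamma(0),\dots,\hat\gamma(L)$, we estimate the signal in three steps.
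\begin{enumerate}
\item For $P(t)=\sum_{k=0}^Ly_ke(kt)$, put
\[
\hat Q(P)=\sum_{k,k'}y_k\bar y_{k'}\,\hat\gamma(|k-k'|)+\hat\gamma(0)\|P\|_2^2,
\qquad\lambda(\omega)=2\min_{P(\omega)=1}\hat Q(P).
\]
If $\hat Q$ is not positive definite, return zero.
\item For $i=1,\dots,D$, let $\hat\xi_i$ maximize $\lambda$ over the points of $[0,\frac12]$ at distance at least $8/L$ from the earlier choices. Stop if there are no such points. Put $\hat b_i=\lambda(\hat\xi_i)$ and $\hat b_0=(\hat\gamma(0)-\sum_{i\ge1}\hat b_i)_+$.
\item Obtain $\hat a$ from $\hat b$ by minimizing \eqref{program} with $p=\frac12$.
\end{enumerate}
To measure the error, pair some estimated harmonics one-to-one with true harmonics whose frequencies are within $4/L$ of theirs. Compare each unpaired amplitude with zero, and $\hat a_0$ with $a_0$. Let $\err$ be the least sum of squared differences over all such pairings.

\begin{thm}\label{thm:rec}
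\begin{enumerate}
\item[(a)] If a signal in $\mathcal C(L,D,M)$ has limiting curve $\gamma$, and
\begin{equation}\label{acc}
L\,|\hat\gamma(0)-\gamma(0)|+2\sum_{\ell=1}^L|\hat\gamma(\ell)-\gamma(\ell)|\le\tfrac12\gamma(0),
\end{equation}
then $\err\le C_M(D/L)\,|\mu|$.
\item[(b)] In the setting of Proposition \ref{prop:var}, the empirical curve $\hat\gamma=\gamma_n$ satisfies \eqref{acc} with probability at least $1-C_MKL^2/n$.
\item[(c)] Let $M\ge2$ and $D\le L/48$. Every estimator that is a function of $(\gamma(\ell))_{|\ell|\le L}$ has $\err\ge c_*(D/L)|\mu|$ for some signal in $\mathcal C(L,D,M)$, where $c_*>0$ is absolute.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\nu^s$ be the even measure on $\T$ with Fourier coefficients $\gamma(\ell)$. Its mass is $B=\gamma(0)$. It has atoms $b_j/2$ at $\pm\xi_j$, and its remaining part has density at most $MB$.

\textbf{The peaks of $\lambda$.} By \eqref{acc}, the Toeplitz matrix of the errors has norm at most $B/2$, and $|\hat\gamma(0)-B|\le B/16$. Thus $\hat Q$ is positive definite, and
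\[
\int|P|^2d\nu^s\le\hat Q(P)\le\int|P|^2d\nu^s+2B\|P\|_2^2 .
\]
Put $I_j=\{\omega:|\omega-\xi_j|<4/L\}$. We claim that, with $\eta=C_MB/L$,
\begin{equation}\label{peaks}
\lambda(\xi_j)\ge b_j,\qquad\lambda\le b_j+\eta\ \text{ on }I_j,\qquad
\lambda\le\eta\ \text{ on }[0,\tfrac12]\setminus\textstyle\bigcup_jI_j .
\end{equation}
The first inequality is immediate. For the others we use an inequality of Montgomery and Vaughan \cite{MV}: if the points $t_i\in\T$ are $\delta$-separated, then
\[
\sum_{k=0}^{N-1}\Bigl|\sum_iv_ie(kt_i)\Bigr|^2\ge(N-\delta^{-1})\sum_i|v_i|^2 .
\]
Fix $\omega$, and take $N=\lfloor L/2\rfloor+1$ and $\delta=4/L$. By duality, there is a polynomial $P_1$ of degree at most $L/2$, with $\|P_1\|_2^2\le4/L$ and $P_1(\omega)=1$, which vanishes at every atom at distance at least $4/L$ from $\omega$. If there is no closer atom, $P_1$ gives the third inequality.

Otherwise $\omega\in I_j$, and $\xi_j$ is the only closer atom. If $|P_1(\xi_j)|\le1$, then $P_1$ gives the second inequality. If not, note that $\|P_1\|_\infty\le\sqrt N\|P_1\|_2\le2$. Bernstein's inequality then gives
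\[
|P_1(\xi_j)^{-1}-1|\le|P_1(\xi_j)-1|\le CL|\xi_j-\omega| .
\]
With $N'=\lfloor L/8\rfloor$, we have $|e(N'(\xi_j-\omega))-1|\ge4N'|\xi_j-\omega|$. So there is $\alpha\in\mathbb C$ with $|\alpha|\le C$ such that
\[
P_2(t)=1+\alpha\bigl(e(N'(t-\omega))-1\bigr)
\]
satisfies $P_2(\xi_j)=1/P_1(\xi_j)$. The product $P_1P_2$ has degree at most $L$ and squared norm at most $C/L$. It equals $1$ at $\omega$ and at $\xi_j$, and it vanishes at the other atoms. This proves \eqref{peaks}.

\textbf{Part (a).} The values $\hat b_1,\hat b_2,\dots$ are nonincreasing. A choice with $\hat b_i>\eta$ lies in some $I_j$. It excludes all of $I_j$ from later choices, and it excludes no other true frequency. These choices thus lie in distinct intervals, and $\xi_j$ is still available when $I_j$ is visited. By \eqref{peaks}, $b_j\le\hat b_i\le b_j+\eta$. We pair $i$ with $j$.

Every $j$ with $b_j>\eta$ is paired. Otherwise at most $D-1$ choices would exceed $\eta$, and $\xi_j$ would still be available after them, so the next choice would exceed $\eta$ too. All unpaired weights, true or estimated, are therefore at most $\eta$.

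Index $b$ and $\hat b$ according to this pairing, padding with zeros. Then $\sum_{j\ge1}|\hat b_j-b_j|\le2D\eta$ and $|\hat b_0-b_0|\le2D\eta+B/L$. Hence $\|\hat b-b\|_1\le C_MBD/L$, and $\hat B:=\sum_j\hat b_j\le C_MB$. By \eqref{lip} and $(\sqrt x-\sqrt y)^2\le|x-y|$,
\[
\err\le\pi^2\|\hat B\hat b-Bb\|_1\le\pi^2(\hat B+B)\|\hat b-b\|_1\le C_MB^2D/L .
\]
Finally, $B^2\le|\mu|$ by \eqref{khin}.

\textbf{Part (b).} We have $|\gamma(\ell)|\le B$. On the event $p_n\ge\frac14$, it follows that
\[
|\gamma_n(\ell)-\gamma(\ell)|\le4\bigl|N_\ell-\tfrac12\gamma(\ell)\bigr|+4B\bigl|p_n-\tfrac12\bigr| .
\]
By Proposition \ref{prop:var} and $|\mu|\le3B^2$, the left side of \eqref{acc}, restricted to this event, has second moment at most $C_MKL^2B^2/n$. Also $\Pp(p_n<\frac14)\le C_MK/n$. Markov's inequality gives the claim.

\textbf{Part (c).} Choose $D$ incommensurate frequencies with the required separation, by perturbing the points $(2j-1)/(4D)$. Let $V$ be the de la Vall\'ee Poussin kernel, so that $\hat V(\ell)=1$ for $|\ell|\le L$ and $|V(t)|\le CL(1+L|t|)^{-2}$ for $|t|\le\frac12$. By separation, $\sum_{j,\pm}|V(t\mp\xi_j)|\le C_0L$. With $\epsilon=1/(3C_0L)$, consider the two even measures
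\[
dt\qquad\text{and}\qquad dt+\epsilon\sum_{j,\pm}\bigl(\delta_{\pm\xi_j}-V(t\mp\xi_j)\,dt\bigr).
\]
They have mass $1$ and the same Fourier coefficients for $|\ell|\le L$. Their densities lie in $[\frac23,\frac43]$. By Theorem \ref{thm:bij}, they are the measures $\nu^s$ of two signals in $\mathcal C(L,D,2)$. Both have $|\mu|\le3$, by \eqref{khin}.

The first signal has no harmonics. For the second, $a_0\ge b_0\ge\frac23$. The function $s\mapsto\E\sgn(s+W-a_j\varepsilon_j)$ is then odd and $2$-Lipschitz, so $2\epsilon=b_j\le2a_j^2$ for $j\ge1$. The vectors of harmonic amplitudes of the two signals thus have norms differing by at least $\sqrt{D\epsilon}$. An estimator returns the same answer for both signals, so $\err\ge D\epsilon/4$ for one of them.
\end{proof}

\section{Conclusion and future direction}

For incommensurate harmonics in Gaussian noise, the limiting PRSA curve at threshold zero is a nonlinear but stably invertible encoding of the power spectrum. Any index computed from it is a function of that spectrum. Within the model \eqref{model}, PRSA sees more than spectral analysis only through phase locking. In the presence of noise it then determines almost every signal with given frequencies up to finitely many possibilities, but not uniquely.

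Several questions remain. For $c>0$ our inversion uses the hinge fraction, and we do not know whether the curve alone suffices. The lower bound in Theorem \ref{thm:rec} concerns the limiting curve, and we have not determined the optimal dependence on the record length. It would also be useful to know whether a second threshold resolves the finite ambiguity in Theorem \ref{thm:lock}, and how accurately the amplitudes are determined when the law of the noise is unknown.

\end{document}
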